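# A Linear-Time Sweep for Non-negative Independent Component Analysis of Whitened Data with Pure Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-negative FastICA algorithm of Yuan and Oja separates $n$ sources in at most $n(n-1)/2$ steps, each of which runs through all $N$ whitened samples. Its analysis uses orthogonal mixing and a pure sample of every source. Under the same two assumptions, we find the demixing matrix exactly and deterministically with four inner products per sample. The cost after whitening is $O(nN)$, which is optimal. Given a linear functional that is positive on the data, exact recovery in linear time extends to correlated sources, provided the absolute partial correlations of each source sum to at most a fixed number below $1/2$. It is also stable under small violations of the model. If the sums may exceed $1$, every deterministic method based on inner products needs $\Omega(n)$ of them per sample.

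## 1 The Non-negative ICA Problem with Pure Samples

Consider the model $\mathbf x=\mathbf{As}$, with an invertible $n\times n$ matrix $\mathbf A$ and independent, non-negative sources of unit variance. A source is *well-grounded* if $\Pr(s_i<\delta)>0$ for all $\delta>0$. Let $\mathbf z=\mathbf{Vx}$ be whitened without centering, so that $\mathbf{VA}$ is orthogonal. Plumbley [13] showed that, for well-grounded sources, an orthogonal $\mathbf W$ separates the sources as soon as $\mathbf{Wz}$ is non-negative. Gradient methods for finding $\mathbf W$ were studied in [12].

Yuan and Oja [16] gave an algorithm with a bound of $n(n-1)/2$ steps. Their proof uses the orthogonality of $\mathbf{VA}$. It also uses *pure samples*, in which only one source is active: these are the vectors $\mathbf e_is_i$ of their Section 4.1. We determine the cost of exact separation in this setting, and then relax both assumptions.

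Let $N$ samples in $\mathbb R^n$ be given. Zero samples are ignored, and the others are regarded as scaled to unit length. Fix $n$ linearly independent samples $\mathbf a_1,\dots,\mathbf a_n$, called the *anchors*, which are unknown to the algorithm. Write each sample as $\mathbf z=\sum_i s_i\mathbf a_i$, and put

$$
\varepsilon=\max_{\mathbf z}\sum_i\max(0,-s_i),\qquad
\Delta=\max_i\sum_{j\ne i}|\mathbf a_i^T\mathbf a_j|. \tag{1}
$$

If every source has a pure sample, we take these as anchors. They are then the normalized columns of $\mathbf{VA}$, and $\varepsilon=0$. The setting of [16] is $\varepsilon=\Delta=0$, in which case the anchors are the rows of $\mathbf W$.

Arithmetic operations, square roots and comparisons have unit cost.

**Theorem 1.** If $\varepsilon=\Delta=0$, a deterministic algorithm finds the anchors with at most $4N$ inner products and $O(nN)$ operations.

On a finite data set, even independent sources are slightly correlated. If $\mathbf V$ whitens the sample covariance, then $(\mathbf{VA})^T\mathbf{VA}$ is the inverse sample covariance of the sources. For pure anchors, $-\mathbf a_i^T\mathbf a_j$ is therefore the partial correlation of sources $i$ and $j$. When $\Delta>0$, no orthogonal $\mathbf W$ separates exactly, a limitation noted in [16]. Our main result allows a level of correlation that does not shrink with $n$.

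**Theorem 2.** Let $0\le\theta<1/2$ and $g=1-2\theta$. Suppose that a vector $\mathbf u$ is given with $\mathbf u^T\mathbf z>0$ for all samples.

(a) If $\varepsilon=0$ and $\Delta\le\theta$, the deterministic algorithm of Table 1 returns exactly the anchors.

(b) More generally, put
$$R=\frac{\max_i\mathbf u^T\mathbf a_i}{\min_{\mathbf z}\mathbf u^T\mathbf z},\qquad \eta=216R\varepsilon .$$
If $\eta\le g$ and $\Delta+n\eta\le\theta$, the algorithm returns, in some order, samples $\mathbf y_1,\dots,\mathbf y_n$ with $\|\mathbf y_i-\mathbf a_i\|\le\eta$.

In both cases it uses $O(PN)$ inner products and $O(PnN)$ operations, where $P=O(g^{-1}\log(2/g))$ depends only on $\theta$.

For a non-negative mixing matrix one can take $\mathbf u=\mathbf V^{-T}\mathbf 1$. For independent sources and large $N$, the sample mean will do (Section 4.4). Neither theorem assumes independence.

The running time is optimal, and the constant $1/2$ cannot be raised beyond $1$ for methods of this kind.

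**Theorem 3.** Let $n\ge20$ and $N\ge2n$. Consider inputs with $\varepsilon=0$ for which $\mathbf u$ is supplied.

(a) Any algorithm that finds the anchors with probability at least $2/3$ whenever $\Delta=0$ must read $\Omega(nN)$ entries of the data matrix in the worst case. Here $N$ includes zero samples.

(b) Let $\Delta_0>1$. Suppose that a deterministic algorithm finds the anchors whenever $\Delta\le\Delta_0$, and sees the unit samples only through inner products $\mathbf w^T\mathbf z$ with adaptively chosen vectors $\mathbf w$. Then it needs $\Omega(nN)$ inner products in the worst case.

In the model of part (b), our algorithm makes $O(N+n^2)$ queries for fixed $\theta$, including those needed to read its outputs. The range $1/2\le\Delta\le1$ remains open.

## 2 The Earlier Finite-Step Algorithms

A step of [16] updates one vector $\mathbf w$, using $\mathbf w^T\mathbf z$ for every sample. Its step bound thus amounts to $O(n^2)$ inner products per sample.

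The pure-sample assumption is known in non-negative matrix factorization as *separability* [7, 2]. The successive projection algorithm (SPA) [1, 8] and vertex component analysis [11] find one anchor in each pass. They use order $n$ inner products per sample and order $n^2N$ operations. The bound for the vertex enumeration method of [3] is at least as large, and the preconditioning of [9] improves robustness rather than speed. The input-sparsity algorithm of [5] has a term $N\,\mathrm{poly}(n)$ in its running time, so it gains when there are many more sensors than sources.

The best published bound that we know for our setting is therefore $O(n)$ inner products per sample. Theorems 1 and 2 reduce this to $O(1)$. SPA, on the other hand, allows any $\Delta$ and has better noise guarantees. Theorem 3(b) shows that its number of inner products is of optimal order, among deterministic methods, at that level of generality.

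As in the step count of [16], whitening is not included. It needs two matrix products and a factorization, so fast matrix multiplication gives $O(n^{1.38}N)$ operations for whitening and separation together.

Several ingredients below have precedents. Selecting anchors by an extremal norm underlies SPA. Restricting attention to samples orthogonal to a given vector appears in [16]. Postponed evaluations and geometric thresholds are standard in greedy optimization [10, 4], and $\Delta$ is a cumulative coherence in the sense of [15]. What we add is a test against all the anchors found so far by a single inner product, together with an update that keeps this test sufficient under correlation.

## 3 The Sweep Algorithm

Let $\mathbf b$ be the sum of the samples output so far. A sample *passes the test* if

$$\mathbf b^T\mathbf z\le\theta. \tag{2}$$

We call $\mathbf u^T\mathbf z$ the *key* of $\mathbf z$. In the orthogonal case it is enough to visit the samples in order of increasing key and output those that pass.

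To avoid a full sort, we use the following routine. A list $L$ of $M$ samples with fixed scores is cut into at most $n$ blocks of size at most $\lceil M/n\rceil$. The blocks are ordered by score but are not sorted internally. This takes $O(nM)$ operations by linear-time selection [6].

The call $\mathrm{NEXT}(L)$ tests all samples in the first non-empty block and deletes those that fail. If any remain, it returns one of lowest score. Otherwise it continues with the next block, and it returns nothing if the list becomes empty. A returned sample thus passes the current test and has the lowest score in the remaining list.

Tests are repeated only in the block where the preceding call stopped. Hence $Q$ calls make at most

$$M+Q\lceil M/n\rceil \tag{3}$$

tests.

For correlated sources, a mixed sample can pass the test and still have a smaller key than every missing anchor; Section 5 gives an example. We therefore score samples by a second vector $\mathbf v$, and consider only scores up to a level $\tau$. The two are changed together by

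$$
\mathrm{RAISE}(\tau'):\qquad
\mathbf v\leftarrow\mathbf v+\frac{\tau'-\tau}{1-\theta}\,\mathbf b,\qquad \tau\leftarrow\tau'. \tag{4}
$$

The scores of anchors already found then rise at least as fast as the level, while those of missing anchors move more slowly.

**Table 1.** The sweep algorithm, with $g=1-2\theta$ and $\gamma=g/8$.

1. Let $L_0$ be the list of all samples, scored by their keys. Set $\mathbf b\leftarrow\mathbf 0$, $\mathbf v\leftarrow\mathbf u$ and $\tau\leftarrow0$.
2. Let $\mathbf z\leftarrow\mathrm{NEXT}(L_0)$. If $\mathbf u^T\mathbf z/2>\tau$, call $\mathrm{RAISE}(\mathbf u^T\mathbf z/2)$.
3. Call $\mathrm{RAISE}((1+\gamma)\tau)$.
4. Compute $\mathbf v^T\mathbf z$ for the samples whose keys lie in $[g\tau/2,\,2\tau]$. Let $L$ be the list of those with $\mathbf v^T\mathbf z\le\tau$, scored by $\mathbf v^T\mathbf z$.
5. While $\mathrm{NEXT}(L)$ returns a sample $\mathbf y$, output it, delete it from $L$, and set $\mathbf b\leftarrow\mathbf b+\mathbf y$. Stop the algorithm at the $n$th output.
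6. Return to step 2.

One execution of steps 2–5 is a *round*. For Theorem 1 we use a shorter version: take $\theta=0$, let $\mathbf u$ be the sum of the samples, and run only steps 1 and 5 with $L=L_0$.

## 4 Analysis of the Algorithm

Write $u_j=\mathbf u^T\mathbf a_j$ and $v_j=\mathbf v^T\mathbf a_j$. Let $F$ be the set of indices of the anchors found so far. The other anchors are *missing*.

### 4.1 Proof of Convergence

*A. The orthogonal case.* Here all $u_j$ are positive. Assume that the outputs so far are distinct anchors. Then $\mathbf b^T\mathbf z=\sum_{i\in F}s_i$, so a sample passes exactly when $s_i=0$ for all $i\in F$. In particular, no missing anchor is deleted. The next returned sample therefore satisfies

$$
\min_{j\notin F}u_j\ \ge\ \mathbf u^T\mathbf z\ \ge\ \|\mathbf s\|_1\min_{j\notin F}u_j .
$$

Thus $\|\mathbf s\|_1\le1=\|\mathbf s\|_2$, and $\mathbf z$ is a missing anchor. This proves correctness in Theorem 1.

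*B. The general case.* Part (a) of Theorem 2 is the case $\eta=0$ of part (b), so we assume the hypotheses of (b). They imply $\varepsilon\le R\varepsilon\le g/216$.

We show by induction that the outputs can be labelled $\mathbf y_i$, $i\in F$, so that the coordinate vector of $\mathbf y_i$ is within $\eta$ of $\mathbf e_i$ in the $\ell_1$ norm. This implies $\|\mathbf y_i-\mathbf a_i\|\le\eta$. While the induction hypothesis holds, $\Delta+n\eta\le\theta$ gives

$$\sum_{i\in F}|\mathbf y_i^T\mathbf a_j|\le\theta\qquad(j\notin F), \tag{5}$$

$$\mathbf b^T\mathbf a_j\ge1-\theta,\qquad \sum_{i\in F}|\mathbf y_i^T\mathbf a_j|\le1+\theta\qquad(j\in F). \tag{6}$$

By (5), missing anchors always pass the test.

For a sample $\mathbf z$, put

$$p_i=\max(0,s_i),\qquad \sigma=\sum_ip_i,\qquad \sigma_F=\sum_{i\in F}p_i,\qquad \sigma'=\sigma-\sigma_F .$$

Since $\mathbf z$ has unit length,

$$\sigma\ \ge\ \Big\|\sum_ip_i\mathbf a_i\Big\|\ \ge\ 1-\varepsilon. \tag{7}$$

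**Lemma 1.** If $\mathbf z$ passes the test, then $\sigma'\ge 3g\sigma/4\ge g/2$.

*Proof.* By (5)–(7),
$$
\theta(\sigma+\varepsilon)\ge\theta\ge\mathbf b^T\mathbf z\ge(1-\theta)\sigma_F-\theta\sigma'-(1+\theta)\varepsilon .
$$
Substituting $\sigma_F=\sigma-\sigma'$ gives $\sigma'\ge g\sigma-2\varepsilon$. Now use $\varepsilon\le g/216$ and $\sigma\ge2/3$. ∎

Put $\rho=1-g/4$. The next lemma applies when no anchor has a score much below the level.

**Lemma 2.** Suppose that $\tau>0$, that some anchor is missing, and that $\rho\tau\le v_j\le5R\tau$ for all $j$. Let $\mathbf z$ pass the test and satisfy
$$\mathbf v^T\mathbf z\le\mu:=\min\Big(\tau,\ \min_{j\notin F}v_j\Big).$$
Then $\|\mathbf s-\mathbf e_j\|_1\le\eta$ for some $j\notin F$.

*Proof.* We have $\mu\ge\mathbf v^T\mathbf z\ge\rho\tau\sigma_F+\mu\sigma'-5R\tau\varepsilon$. Divide by $\mu$ and use $3\tau/4\le\mu\le\tau$. This gives

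$$\sigma\le1+\frac g4\sigma_F+7R\varepsilon. \tag{8}$$

Let $\zeta=8R\varepsilon$ and $D=\sigma-\|\sum_ip_i\mathbf a_i\|$. By (7) and (8),

$$D\le\frac g4\sigma_F+\zeta. \tag{9}$$

Distinct anchors have inner product at most $1/2$. Summing over ordered pairs, we obtain

$$
D\ \ge\ \frac{\sigma^2-\|\sum_ip_i\mathbf a_i\|^2}{2\sigma}\ \ge\ \frac1{4\sigma}\sum_{i\ne l}p_ip_l. \tag{10}
$$

The last sum is at least $2\sigma_F\sigma'$, so Lemma 1 gives $D\ge3g\sigma_F/8$. Comparison with (9) yields $g\sigma_F\le8\zeta$. Hence $D\le3\zeta$, and (7) and (8) give $|\sigma-1|+\varepsilon\le3\zeta$.

Let $p_j$ be the largest coordinate. The sum in (10) equals $\sigma^2-\sum_ip_i^2$, which is at least $\sigma(\sigma-p_j)$. Thus $\sigma-p_j\le4D\le12\zeta$, and

$$
\|\mathbf s-\mathbf e_j\|_1\le|\sigma-1|+2(\sigma-p_j)+\varepsilon\le27\zeta=\eta .
$$

If $j$ belonged to $F$, we would have $\sigma'\le12\zeta=4\eta/9<g/2$, contrary to Lemma 1. ∎

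It remains to verify the conditions of Lemma 2 at each output. By (4), at all times $\mathbf v=\mathbf u+\sum_{i\in F}c_i\mathbf y_i$ with $0\le c_i\le2\tau$. Therefore (5) and (6) give

$$
|v_j-u_j|\le(1-g)\tau\quad(j\notin F),\qquad v_j\le u_j+3\tau\quad(\text{all }j). \tag{11}
$$

They also show that raising the level by $d$ increases $v_j$ by at least $d$ for $j\in F$, and changes it by at most $d$ for $j\notin F$.

We claim that between rounds

$$v_j\ge\rho\tau\quad(j\in F),\qquad v_j>\tau\quad(j\notin F). \tag{12}$$

Together with (11), this implies

$$u_j>g\tau\qquad(j\notin F). \tag{13}$$

The claim holds initially, and every RAISE preserves its first part. We follow one round.

*Step 2.* The missing anchors are still in $L_0$. So a sample $\mathbf z$ is returned, and their keys are at least $\mathbf u^T\mathbf z$. If the level is raised, then $u_j\ge2\tau$ for $j\notin F$, and (11) gives $v_j>\tau$. Thus (12) and (13) hold after step 2. Moreover $\tau\ge\mathbf u^T\mathbf z/2>0$. From this point on, (11) gives $v_j\le2R\tau+3\tau\le5R\tau$ for all $j$.

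*Steps 3 and 4.* Let $\tau_0$ be the level before step 3, so that $\tau=(1+\gamma)\tau_0$. A missing anchor now satisfies
$$v_j>(1-\gamma)\tau_0\ge\rho\tau,\qquad u_j>g\tau_0\ge g\tau/2 .$$
If it also satisfies $v_j\le\tau$, then $u_j\le2\tau$ by (11). Hence $L$ contains every missing anchor with $v_j\le\tau$.

*Step 5.* Here $\mathbf v$ and $\tau$ are fixed, and $\rho\tau\le v_j\le5R\tau$ for all $j$. NEXT never deletes a missing anchor, so each returned sample satisfies the conditions of Lemma 2. We give it the label $j$ supplied by the lemma and add $j$ to $F$, which continues the induction. Deleting this output removes no other missing anchor, because $\eta<2$. When $L$ is empty, every missing anchor has $v_j>\tau$, and (12) is restored.

*C. Termination.* Apply Lemma 1 to the sample $\mathbf z$ returned in step 2. It gives

$$
\mathbf u^T\mathbf z\ \ge\ \frac g2\min_{j\notin F}u_j-\varepsilon\max_iu_i\ \ge\ \frac g2\min_{j\notin F}u_j-\mathbf u^T\mathbf z .
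$$

So after step 2, some missing anchor has $u_j\le4\,\mathbf u^T\mathbf z/g\le8\tau/g$. By (13), it cannot remain missing at the end of a round once the level has grown by a factor $8/g^2$. This takes at most

$$P=\left\lceil\frac{\log(8/g^2)}{\log(1+\gamma)}\right\rceil=O\big(g^{-1}\log(2/g)\big)$$

rounds. The algorithm therefore produces all $n$ outputs within $nP$ rounds.

### 4.2 Cost of the Computation

The norms and keys take $2N$ inner products and are stored.

In Theorem 1, each sample has at most one first test. After an output is deleted, fewer than $N/n$ samples remain in its block, so there are at most $N$ repeated tests. The total is at most $4N$ inner products. All other work is $O(nN)$.

In Theorem 2, a sample of key $\kappa$ is scored in step 4 only when $\kappa/2\le\tau\le2\kappa/g$. The level grows by a factor of at least $1+\gamma$ per round, so this happens in at most $P$ rounds. Step 4 thus takes at most $PN$ inner products in all, and the sizes $M_r$ of its lists sum to at most $PN$.

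Let $o_r$ be the number of outputs in round $r$. By (3), the number of tests in step 5 is at most

$$\sum_r\big(M_r+(o_r+1)(M_r/n+1)\big)\le3PN+n+nP .$$

Step 2 makes at most $N+nP\lceil N/n\rceil$ tests. Since $N\ge n$, both counts are $O(PN)$.

Comparing the stored keys with the interval in step 4 costs $O(N)$ per round. Building the blocks costs $O(nN+n\sum_rM_r)$, and each vector update costs $O(n)$. The total is $O(PnN)$. This completes the proofs of Theorems 1 and 2. ∎

### 4.3 Lower Bounds

Put $h=\lfloor n/2\rfloor$.

*Proof of Theorem 3(a).* Take a block diagonal matrix of $h$ plane rotations, with independent angles uniform on $(0,\pi/4)$. Add a diagonal entry $1$ if $n$ is odd. Place its columns at random positions among $N-n$ zero samples, and take $\mathbf u=\mathbf 1$.

Suppose that at most $Q$ entries are read. For some block, the expected number of reads in its two rows is at most $Q/h$. This number exceeds $4Q/h$ with probability at most $1/4$.

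Given the other blocks, the two columns of this block occupy uniformly random positions among $N-n+2$. The first $\lfloor4Q/h\rfloor$ reads in its rows therefore meet one of them with probability at most $8Q/(h(N-n))$. If neither column is met, the angle is guessed correctly with probability zero. Thus
$$\frac23\le\frac14+\frac{8Q}{h(N-n)},$$
and $Q=\Omega(nN)$. ∎

For part (b) we use Rado's theorem [14]: subsets $S_1,\dots,S_r$ of a finite-dimensional vector space have linearly independent representatives if and only if $\dim\operatorname{span}\bigcup_{i\in I}S_i\ge|I|$ for every $I\subseteq\{1,\dots,r\}$.

*Proof of Theorem 3(b).* We construct an adversary.

*A. The inputs.* Let $E$ and $E'$ be spanned by the first $h$ and the next $h$ coordinate vectors. Put
$$k=\lfloor(h-1)/4\rfloor-1\ge1,\qquad m=\lfloor(N-n)/h\rfloor .$$
There are $h$ groups of $m$ samples. The remaining samples are fixed in advance: they are $\mathbf e_1,\dots,\mathbf e_h$, the vector $\mathbf e_n$ if $n$ is odd, and copies of $\mathbf e_1$.

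Let $\boldsymbol\xi_i\in E$ have length $1/2$, with $i$th coordinate zero and its other $h-1$ coordinates equal and positive. For a small $\alpha>0$, each sample in group $i$ will have the form

$$\sqrt{1-\alpha^2}\,\mathbf e_i+\alpha\mathbf p,\qquad \|\mathbf p\|=1,\quad p_i=0. \tag{14}$$

It is a *decoy* if $\mathbf p\in E$ is non-negative. It is a *hidden anchor* if $\mathbf p=\boldsymbol\xi_i+\mathbf f$ with $\mathbf f\in E'$ and $\|\mathbf f\|^2=3/4$.

Suppose that each group has one hidden anchor, that its other samples are decoys, and that the $h$ vectors $\mathbf f$ form a basis of $E'$. Take as anchors the hidden anchors and the coordinate vectors listed above. Then $\varepsilon=0$, and $\Delta\le1+4n\alpha\le\Delta_0$ for small $\alpha$. The sum of the listed coordinate vectors serves as $\mathbf u$.

*B. The answers.* Initially every sample in a group is *free*. Queries to a free sample of group $i$ are answered as if $\mathbf p=\boldsymbol\xi_i$ in (14). For sample $t$, let $K_t$ be the subspace of $E'$ orthogonal to all queries made to it. A free sample can be fixed as a hidden anchor with any $\mathbf f\in K_t$ of the required length.

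A free sample with at most $k$ queries can also be fixed as a decoy. To see this, consider the polytope of non-negative $\mathbf p\in E$ with $p_i=0$ that agree with the answers and have the same coordinate sum as $\boldsymbol\xi_i$, namely $\sqrt{h-1}/2$. A vertex has at most $k+1$ non-zero coordinates, so its length is at least $\sqrt{h-1}/(2\sqrt{k+1})\ge1$. The segment from $\boldsymbol\xi_i$ to this vertex contains a unit vector.

Call a group *open* until its hidden anchor is fixed. Let $Y$ be the span of the vectors $\mathbf f$ fixed so far. A state is *feasible* if one can choose, in each open group, a free sample $t$ and a vector of $K_t$ so that these vectors form a basis of $E'/Y$. The initial state is feasible.

When a free sample $t$ is queried, the adversary considers a tentative move. If $t$ has had fewer than $k$ earlier queries, the move is to answer as above. Otherwise it is to fix $t$ as a decoy. The move is made if the resulting state is feasible.

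If that state is not feasible, take a feasible choice for the preceding state. It must use $t$. The adversary fixes $t$ as a hidden anchor with the chosen vector $\mathbf f$, suitably scaled, and fixes the other free samples of its group as decoys. This *closes* the group and preserves feasibility. Fixed samples are always answered truthfully.

The answers are thus always consistent with a valid input. The algorithm cannot stop while a group is open, since replacing that group's $\mathbf f$ by $-\mathbf f$ changes an anchor without changing any answer. So all $h$ groups must be closed.

*C. The count.* Consider one of the first $k$ closings, caused by a query to $t$. Apply Rado's theorem in $E'/Y$ to the infeasible tentative state. It gives a set $I$ of open groups for which

$$
H=Y+\sum_{t'\text{ free in a group of }I}K_{t'}\qquad\text{satisfies}\qquad \dim H<\dim Y+|I| .
$$

The vectors chosen for $I$ in the preceding state are independent modulo $Y$, so they cannot all lie in $H$. Only the vector chosen for $t$ can lie outside. Hence the group of $t$ belongs to $I$, and $\mathbf f\notin H$. There are two cases.

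1. The tentative state has no free sample in the groups of $I$. Then each of the $m$ samples in the group of $t$ has had at least $k$ queries.
2. It has such a sample. Then $\dim H\ge h-k$. Since $\dim Y<k$, the set $I$ contains at least $h-2k\ge k$ groups other than that of $t$. Give one mark to every sample in these other groups.

No sample has more marks than queries. If it is already fixed when it receives a mark, it has had at least $k$ queries, because its group is open, and it receives at most $k$ marks in all. Otherwise the sample $t'$ is free at each of its marks. Each mark then comes with an increase of $\dim(Y+K_{t'})$ by one, since $\mathbf f\notin H$. This dimension starts at its maximum $h$. It falls only at queries to $t'$, and by at most one each time, which proves the assertion.

One of the two cases occurs at least $k/2$ times, and different closings concern different groups. In either event there are at least $k^2m/2=\Omega(nN)$ queries. ∎

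### 4.4 Independent Sources

Continuous sources produce no exactly pure samples. Theorem 2(b) covers them as well.

**Corollary 4.** Draw independent samples of $\mathbf x=\mathbf{As}$, where $\mathbf A$ is invertible and the sources are independent, non-negative, well-grounded and of unit variance. Whiten with the sample covariance, let $\mathbf u$ be the mean of the whitened observations, and take $\theta=1/4$. Almost surely, Theorem 2 applies for all large $N$. After relabelling, $\mathbf V^{-1}\mathbf y_i\to\mathbf{Ae}_i$ as $N\to\infty$. If every source has an atom at zero, then $\mathbf V^{-1}\mathbf y_i$ is exactly a positive multiple of $\mathbf{Ae}_i$ for all large $N$.

*Proof.* Put $\mathbf T=\mathbf{VA}$. By the strong law, $\mathbf T^T\mathbf T\to\mathbf I$. The sample mean of the sources tends to a vector $\mathbf m$ with positive entries.

Among the sampled source vectors, scaled to unit length, let $\mathbf d_i$ be the closest to $\mathbf e_i$. Independence and well-groundedness give positive probability to every neighbourhood of this direction, so $\mathbf d_i\to\mathbf e_i$ almost surely. Take $\mathbf a_i=\mathbf{Td}_i/\|\mathbf{Td}_i\|$. Then $\Delta\to0$.

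A sample with unit source direction $\mathbf d\ge0$ has anchor coordinates $\mathbf d+o(1)$ and key $\mathbf m^T\mathbf d+o(1)$, uniformly in $\mathbf d$. Also $\min_im_i\le\mathbf m^T\mathbf d\le\|\mathbf m\|$. Hence the keys are eventually positive, $R$ stays bounded, and $\varepsilon\to0$. Theorem 2(b) now gives $\mathbf T^{-1}\mathbf y_i\to\mathbf e_i$.

With atoms at zero, $\mathbf d_i=\mathbf e_i$ eventually, and part (a) applies. ∎

The corollary is asymptotic for fixed $n$. For dense sources, nearly pure samples can be exponentially rare in $n$.

## 5 An Example

We report no numerical experiments, but a small example shows why update (4) is needed. Take the three samples

$$
\mathbf a_1=(1,0)^T,\qquad \mathbf a_2=\tfrac1{25}(7,24)^T,\qquad
\mathbf z=\tfrac1{13}(5,12)^T=\tfrac3{26}\mathbf a_1+\tfrac{25}{26}\mathbf a_2 .
$$

Here $\Delta=0.28$. Let $\theta=0.4$ and $\mathbf u=(0.01,1)^T$. The keys are $0.01$, about $0.963$, and about $0.927$, respectively. After $\mathbf a_1$ is found, $\mathbf z$ passes the test because $5/13<0.4$. A sweep by keys alone would therefore output the mixed sample.

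The algorithm of Table 1 finds $\mathbf a_1$ at a level $\tau_1\approx0.01$. From then on,

$$
\mathbf v^T\mathbf a_2\approx0.963+0.467(\tau-\tau_1),\qquad
\mathbf v^T\mathbf z\approx0.927+0.641(\tau-\tau_1).
$$

The level overtakes the score of $\mathbf a_2$ near $\tau=1.80$, and would reach that of $\mathbf z$ only near $\tau=2.56$. The second output is exactly $\mathbf a_2$.

## References

1. M. C. U. Araújo et al. The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. *Chemometrics and Intelligent Laboratory Systems*, 57:65–73, 2001.
2. S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *Proc. STOC*, 2012.
3. P. Awasthi, B. Kalantari, and Y. Zhang. Robust vertex enumeration for convex hulls in high dimensions. In *Proc. AISTATS*, 2018. arXiv:1802.01515.
4. A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *Proc. SODA*, 2014.
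5. A. Bakshi, C. Bhattacharyya, R. Kannan, D. P. Woodruff, and S. Zhou. Learning a latent simplex in input-sparsity time. In *Proc. ICLR*, 2021. arXiv:2105.08005.
6. M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7:448–461, 1973.
7. D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In *Advances in Neural Information Processing Systems 16*, 2004.
8. N. Gillis and S. A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 36:698–714, 2014.
9. N. Gillis and S. A. Vavasis. Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. *SIAM Journal on Optimization*, 25, 2015. arXiv:1310.2273.
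10. M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In *Optimization Techniques*, Springer, 1978.
11. J. M. P. Nascimento and J. M. B. Dias. Vertex component analysis: a fast algorithm to unmix hyperspectral data. *IEEE Transactions on Geoscience and Remote Sensing*, 43:898–910, 2005.
12. E. Oja and M. D. Plumbley. Blind separation of positive sources by globally convergent gradient search. *Neural Computation*, 16, 2004.
13. M. D. Plumbley. Conditions for nonnegative independent component analysis. *IEEE Signal Processing Letters*, 9:177–180, 2002.
14. R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.
15. J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50:2231–2242, 2004.
16. Z. Yuan and E. Oja. A FastICA algorithm for non-negative independent component analysis. In *Proc. ICA 2004*, LNCS 3195, pages 1–8, 2004.
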